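# The Sharp Trade-Off Between Robustness and Adaptation in Quickest Change Detection with Cost-Efficient Experiment Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quickest change detection is considered for a decision-maker who selects at most one of several experiments at each time, under constraints on false alarms and on the pre-change use of each experiment. Each post-change law is unknown and lies in a family with a least favorable law. The *excess* of a policy compares its worst-case delay with the minimax delay. Its *regret* is its largest loss against a decision-maker who knows the post-change laws. Let $\gamma$ be the required average run length to false alarm. It is shown that if the excess is limited to $r$, where $r\to\infty$ and $r=o(\sqrt{\log\gamma})$, then the least regret is asymptotic to $V\log\gamma/(2e\bar I^3r)$. Here $\bar I$ is the largest information number of a least favorable law, and $V$, assumed positive, is a sum of log-likelihood-ratio variances. The families must have uniform exponential moments, satisfy an entropy bound, and be locally closed under tilting. These conditions cover one-parameter exponential families on compact intervals and a nonparametric Lipschitz family. In the same setting, a bounded excess rules out first-order optimality at some post-change law, while any excess tending to infinity permits it uniformly.

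## I. Introduction

Quickest change detection (QCD) asks how soon a change in the law of a data stream can be announced when false alarms must be rare. With one experiment and known laws, the CUSUM test [1] is asymptotically [2] and exactly [3] optimal for Lorden's criterion. If the mean time to a false alarm is $\gamma$, its delay is about $\log\gamma$ divided by the Kullback–Leibler (KL) divergence of the post-change law from the pre-change law.

Observations are often costly. Dynamic sampling and on-off observation control are studied in [4], [5], and a choice among several experiments with separate budgets in [6]. When the post-change law is unknown, a robust test can be built from a least favorable law (LFL) [7], [8].

Lubenia and Banerjee [9] combine these two ideas. Their $m$E-RCUSUM algorithm ranks the experiments by the KL divergences of their LFLs. Its worst-case delay is $\log\gamma/\bar I+O(1)$, where $\bar I$ is the largest of these divergences. They point out that the true ranking may be the opposite one, and conclude that a robust optimal detector must nevertheless follow the LFL ranking.

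A different line of work learns the best experiment from the data. First-order optimal procedures are given in [10] for controlled sensing and in [11] for multichannel detection. Those guarantees allow an error of $o(\log\gamma)$, so they do not say how much worst-case delay must be given up in order to learn.

In this paper, we determine that amount. The excess of a policy is its worst-case delay minus $\log\gamma/\bar I$. Its regret is the largest gap between its delay and the benchmark set by the truly best experiment. Under the moment, entropy and tilting assumptions of Section II, the best policies satisfy

$$
\text{excess}\times\text{regret}\ \sim\ \frac{V}{2e\,\bar I^{3}}\,\log\gamma
\qquad\text{for } 1\ll \text{excess}\ll\sqrt{\log\gamma}. \tag{1}
$$

The constant $V$, assumed positive, is defined in (2). It adds one variance for each lower-ranked experiment whose information can pass through the level $\bar I$. For larger excess, the least regret has order $\sqrt{\log\gamma}$.

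Under these assumptions, the result shows how far [9] can be improved. A policy whose excess grows arbitrarily slowly can attain the delay of the truly best experiment, to first order and uniformly. So first-order robust optimality does not require following the LFL ranking. But no policy can do this while keeping the bounded excess of [9].

The closest earlier result is Lattimore's Pareto frontier for fixed-horizon bandits [12]. There, regret $B$ against a favored arm forces regret of order $nK/B$ against another arm, for $K$ arms and horizon $n$. That frontier is determined up to constant factors, and our lower bound uses the same pattern of perturbed instances. Exploration budgets appear in conservative bandits [13], and per-arm budgets with ruin in survival bandits [14]. Restarted index rules with log-likelihood ratios as rewards appear in [11], and LFL-driven observation control in [15]. We borrow all of these ideas. To our knowledge, the trade-off (1) and its sharp constant are new. Two difficulties are specific to QCD: the evidence must be learned together with the unknown law, and Lorden's criterion allows the pre-change history to mislead the learner.

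To see where the constant comes from, suppose an audio sensor guarantees $\bar I$ nats of evidence per step, while a video sensor may be slightly better or slightly worse. Use the video sensor until it has fallen $b$ nats behind the guarantee. This costs about $b/\bar I$ steps in the worst case. If the video sensor is better by $\varepsilon$ and its evidence has variance $v$, it is wrongly abandoned with probability about $e^{-2\varepsilon b/v}$. The expected loss is proportional to $\varepsilon e^{-2\varepsilon b/v}$, whose maximum is $v/(2eb)$.

Section II formulates the problem. Section III presents the algorithm and examples. Section IV proves the lower bound and the matching guarantees, and Section V concludes.

## II. Problem Formulation

There are $m$ experiments. Performing experiment $i$ at time $n$ yields an independent observation $X_n$. Its density is the known $f_i$ if $n<\nu$, and an unknown $g_i\in\mathcal G_i$ if $n\ge\nu$. Every density in $\mathcal G_i$ is equivalent to $f_i$. An environment is a vector $G=(g_1,\dots,g_m)\in\mathcal G=\prod_i\mathcal G_i$.

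A policy $\Psi$ uses the past information $\mathcal F_{n-1}$, which may include independent randomization, to select an experiment $i_n$ or to remain idle. It raises an alarm at a stopping time $\tau\ge1$. The metrics are those of [9]:

$$
\mathsf{WADD}_G(\Psi)=\sup_{\nu\ge1}\operatorname{ess\,sup}\mathsf E^G_\nu[(\tau-\nu+1)^+\mid\mathcal F_{\nu-1}],\qquad
\mathsf{ARLFA}(\Psi)=\mathsf E_\infty[\tau],
$$

$$
\mathsf{POR}_i(\Psi)=\limsup_{n\to\infty}\frac1n\,\mathsf E_\infty\big[\#\{k<n:i_k=i\}\big].
$$

In the pre-change observation ratio $\mathsf{POR}_i$, monitoring restarts after each false alarm. Our lower bounds do not use this metric. Given $\gamma$ and fixed $\beta_i>0$, a policy is *feasible* if $\mathsf{ARLFA}\ge\gamma$ and $\mathsf{POR}_i\le\beta_i$ for all $i$.

Write $A=\log\gamma$. For $g\in\mathcal G_i$, write $\ell_g=\log(g/f_i)$ and $I(g)=D(g\,\|\,f_i)$.

**Assumption 1 (LFL).** Each $\mathcal G_i$ contains a density $\bar g_i$ such that, with $\bar\ell_i=\ell_{\bar g_i}$ and $\bar I_i=I(\bar g_i)$, we have $\mathsf E_g[\bar\ell_i]\ge\bar I_i>0$ for all $g\in\mathcal G_i$.

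This is the weak form of stochastic boundedness from [8]. It holds whenever $\bar\ell_i(X)$ is stochastically smallest under $\bar g_i$, and it implies $I(g)\ge\bar I_i$.

Order the experiments so that $\bar I_1\le\dots\le\bar I_m=:\bar I$. Call experiment $i$ *safe* if $\bar I_i=\bar I$, and *risky* otherwise. Put $I^*(G)=\max_iI(g_i)$, so that $I^*(G)\ge\bar I$.

**Assumption 2 (moments).** For some $a>0$, $\max_i\sup_{g,g'\in\mathcal G_i}\mathsf E_g[e^{a|\ell_{g'}|}]<\infty$.

**Assumption 3 (entropy).** There are $p\in(0,1)$ and $C_0<\infty$ with the following property. For each $i$ and $\delta\in(0,1)$, there is a finite set $\mathcal H_i\subset\mathcal G_i$ with $\log|\mathcal H_i|\le C_0\delta^{-p}$ and $\min_{g'\in\mathcal H_i}D(g\,\|\,g')\le\delta$ for all $g\in\mathcal G_i$.

For risky $i$, with the convention $\sup\varnothing=0$, define

$$
v_i=\lim_{\varepsilon\downarrow0}\ \sup\{\operatorname{Var}_g(\ell_g):g\in\mathcal G_i,\ \bar I<I(g)\le\bar I+\varepsilon\},
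\qquad V=\sum_{i\text{ risky}}v_i. \tag{2}
$$

**Assumption 4 (tilting).** If $i$ is risky and $v_i>0$, then $v_i$ is the supremum of $\operatorname{Var}_g(\ell_g)$ over those $g\in\mathcal G_i$ for which $I(g)=\bar I$ and the tilted densities proportional to $ge^{x\ell_g}$ lie in $\mathcal G_i$ for all small $|x|$.

Assumption 3 is used only for the upper bounds, and Assumption 4 only for the lower bound.

**Definition 1.** The excess and the regret of a policy are

$$
\mathsf{Exc}(\Psi)=\sup_G\mathsf{WADD}_G(\Psi)-\frac A{\bar I},\qquad
\mathsf{Reg}(\Psi)=\sup_G\Big[\mathsf{WADD}_G(\Psi)-\frac A{I^*(G)}\Big].
$$

The benchmark $A/\bar I$ is within a constant of the minimax delay, and $A/I^*(G)$ is within a constant of the optimal delay for known $G$. This follows from [6], [9] and Lemma 1 below. Always $\mathsf{Exc}\le\mathsf{Reg}$. Our problem is to find

$$
\mathsf{Reg}^*_\gamma(r)=\inf\{\mathsf{Reg}(\Psi):\Psi\text{ feasible},\ \mathsf{Exc}(\Psi)\le r\}.
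$$

Throughout, $C$ denotes a constant that may change between occurrences. It never depends on $\gamma$, $G$, the history, or the budgets $r$ and $b$. Assumption 2 bounds all moments of the log-likelihood ratios uniformly, so $I_{\max}=\sup_GI^*(G)<\infty$. By Taylor expansion, it also gives

$$
\log\mathsf E_g[e^{-\theta\ell_{g'}}]\le-\theta\,\mathsf E_g[\ell_{g'}]+\tfrac12\theta^2\operatorname{Var}_g(\ell_{g'})+C\theta^3,\qquad 0\le\theta\le a/2. \tag{3}
$$

We often use Ville's inequality: a nonnegative supermartingale started at $1$ reaches $x$ with probability at most $1/x$.

## III. A Robust QCD Algorithm with Exploration Budgets

The algorithm alternates idle periods with sequential tests. Within a test, each risky experiment has a balance. It is credited with the evidence the experiment produces and charged $\bar I$ for each use.

### A. Design Parameters

Choose a total budget $b=b_\gamma$ with $b\to\infty$ and $b\le\sqrt A$. For each risky $i$, fix $w_i>v_i$. Put $w=\sum_iw_i$ and $b_i=bw_i/w$. Define

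$$
c=\frac{\bar I_1}4,\quad \eta=\frac c{4I_{\max}},\quad A'=A+1-\log(1-e^{-c}),\quad N_0=\Big\lceil\frac e{(1-e^{-2c})\min_i\beta_i}\Big\rceil,
$$

$$
\alpha=\frac{1-p}5,\quad \delta=b^{-1-\alpha},\quad h=b^{1-\alpha},\quad H=b^{5/4}.
$$

Take $\mathcal H_i$ from Assumption 3 and add $\bar g_i$ to it. Let $\pi_i$ be the equal mixture of the point mass at $\bar g_i$ and the uniform law on $\mathcal H_i$.

A test is divided into blocks by the boundaries

$$
t_0=\lceil A/b^2\rceil,\qquad t_{k+1}=t_k+\lceil\eta t_k\rceil .
$$

Block $k$ is $(t_k,t_{k+1}]$ and has length $L_k$. Let $t_*$ be the first boundary that is at least $A/\sqrt b$.

### B. The $m$E-BCUSUM Algorithm

**Algorithm 1 (multi-experiment budgeted CUSUM, $\Psi_b$).** Remain idle for $N_0$ steps. Then run the following test on its own clock $t$, starting from $W_0=D_0=0$ and balances $B_i=0$.

1. For $t\le t_0$, perform experiment $m$ and record the score $y_t=\bar\ell_m(X_t)$.

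2. At the start of block $k$, reset the posterior of every experiment to $\pi_i$. For each risky $i$, set
$$
B_i\leftarrow\begin{cases}h,&t_k<t_*,\\ b_i,&t_k=t_*,\\ \min\{\max(B_i,h),H\},&t_k>t_*.\end{cases}
$$

3. An experiment is *available* if it is safe or if $B_i\ge0$. Let $n_i$ be the number of its uses so far in the block, and let $Z_i(n_i)$ be the sum of their scores. Perform the available experiment with the largest index
$$
\big(Z_i(n_i)+\sqrt{L_k}+h\big)/n_i ,
$$
where the index is $+\infty$ if $n_i=0$. Ties are broken in a fixed order.

4. Let $\hat\pi$ be the current posterior of the chosen experiment $i$, and let $P_t=\sum_g\hat\pi(g)e^{\ell_g(X_t)}$.
   - If $i$ is safe, set $y_t=\log P_t$.
   - If $i$ is risky, set $y_t=\log(\delta+(1-\delta)P_t)$ and add $y_t-\bar I$ to $B_i$.

   Then update $\hat\pi$ by Bayes' rule.

5. After every observation, update
$$
W_t=W_{t-1}+\bar\ell_{i_t}(X_t)-2c,\qquad D_t=\max\{D_{t-1}+y_t,\ ct\}.
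$$
If $W_t\le-1$, abandon the test and begin a new idle period. Otherwise, if $D_t\ge A'$, raise the alarm.

The statistic $W_t$ keeps tests short before the change. A test that has survived for $t$ steps is therefore evidence in itself, which justifies the floor $ct$. This floor compensates for a block spoiled by pre-change data.

Pre-change data can also empty or inflate a balance, and the refill $h$ and the cap $H$ repair this. The main deposit $b_i$ is delayed until $t_*$, so that any history that wastes it has already raised the floor.

### C. Examples

*Exponential families.* Let $\mathcal G_i=\{e^{\vartheta S-\psi(\vartheta)}f_i:\vartheta_-\le\vartheta\le\vartheta_+\}$. Here $S$ is a nonconstant statistic, $\vartheta_->0$, and $\vartheta_+$ is interior to the natural parameter space.

The LFL corresponds to $\vartheta_-$, and Assumption 2 holds by compactness. A grid with mesh of order $\sqrt\delta$ gives Assumption 3. Tilting replaces $\vartheta$ by $(1+x)\vartheta$, and the information increases strictly with $\vartheta$. Hence Assumption 4 holds. We have $v_i=\vartheta_\circ^2\psi''(\vartheta_\circ)$ if some $\vartheta_\circ\in(\vartheta_-,\vartheta_+)$ has information $\bar I$, and $v_i=0$ otherwise.

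The example in [9] has $f_i=\mathcal N(0,1)$ and unit-variance post-change laws with means in $[0.5,4.5]$, $[0.75,3.75]$ and $[1,3]$. Here $\bar I=1/2$ and $V=2$, so (1) reads

$$
\text{excess}\times\text{regret}\sim\frac8e\log\gamma .
$$

At the means $(2.5,2.25,2)$ used there, $m$E-RCUSUM has delay asymptotic to $A/1.5$, while $\Psi_b$ attains $A/3.125$. At the means $(4.5,0.75,1)$, the delays are asymptotic to $2A$ and $A/10.125$.

*A nonparametric family.* Let $f_i$ be uniform on $[0,1]$. Let $\mathcal G_i$ consist of all $g\propto e^\varphi$ with $\varphi$ Lipschitz and $0<\vartheta_-\le\varphi'\le\vartheta_+$.

The LFL has $\varphi(x)=\vartheta_-x$, by likelihood ratio ordering, and all log-likelihood ratios are bounded. The family has uniform $\epsilon$-nets of size $e^{C/\epsilon}$ [16]. By Hoeffding's lemma, uniform distance $\epsilon$ gives KL divergence at most $\epsilon^2/2$. So Assumption 3 holds with $p=1/2$.

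For Assumption 4, suppose $i$ is risky and $v_i>0$. By compactness, $v_i$ is the variance at some $\varphi$ with information $\bar I$. The derivative of the information in a direction $\chi$ is $\operatorname{Cov}_g(\varphi,\chi)$. Hence moving toward $\vartheta_+x$ strictly raises it, and moving toward $\vartheta_-x$ strictly lowers it. There are thus functions arbitrarily close to $\varphi$, with slopes bounded away from $\vartheta_\pm$, whose information lies on either side of $\bar I$. The segment joining two of them contains a function with information $\bar I$, and its small tilts remain in the family.

## IV. Optimality of the $m$E-BCUSUM Algorithm

### A. A Lower Bound for All Policies

Fix a policy with $\mathsf{ARLFA}\ge\gamma$. Replace each idle step by a use of experiment $m$ whose outcome is ignored. Then truncate $\tau$ at a constant so large that $\Gamma=\mathsf E_\infty[\tau]\ge\gamma/2$. With $\mathsf{WADD}_G$ still denoting the delay of the original policy,

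$$
\mathsf E_k^G[(\tau-k+1)^+]\le\mathsf{WADD}_G\cdot\mathsf P_\infty(\tau\ge k)\quad\text{for all }k. \tag{4}
$$

We randomize the change point in a way that does not depend on $G$. For $F\in\mathcal F_\tau$, put

$$
\mathsf Q^G(\nu=k,F)=\mathsf P^G_k(F,\tau\ge k)/\Gamma .
$$

This is a probability measure, and we write $\mathsf E^G$ for its expectation. Define $\mathsf Q^\infty$ in the same way from $\mathsf P_\infty$.

Let $T=\tau-\nu+1$, and let $T_i$ count the uses of experiment $i$ in $[\nu,\tau]$. By (4), $\mathsf E^G[T]\le\mathsf{WADD}_G$. Let $\Lambda_{k,n}=\exp\sum_{l=k}^n\ell_{g_{i_l}}(X_l)$. Then $d\mathsf Q^G/d\mathsf Q^\infty=\Lambda_{\nu,\tau}$, and Wald's identity gives

$$
\mathsf E^G[\log\Lambda_{\nu,\tau}]=\sum_iI(g_i)\mathsf E^G[T_i],\qquad
D(\mathsf Q^G\|\mathsf Q^{G'})=\sum_iD(g_i\|g_i')\,\mathsf E^G[T_i]. \tag{5}
$$

**Lemma 1.** *Under Assumptions 1 and 2, uniformly in $G$ and the policy,*

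$$
\sum_i\big(I^*(G)-I(g_i)\big)\mathsf E^G[T_i]\le I^*(G)\,\mathsf{WADD}_G-A+C, \tag{6}
$$

$$
\mathsf Q^G\big(T>(A-A^{3/4})/I^*(G)\big)\to1\quad\text{as }\gamma\to\infty. \tag{7}
$$

*Proof.* The function $\theta\mapsto\mathsf E_g[e^{-\theta\ell_g}]$ is convex and equals $1$ at $\theta=1$. By (3), it is uniformly below $1$ at some small $\theta>0$. Hence $\rho=\sup_{i,g}\int\sqrt{f_ig}<1$.

Let $R_n=\sum_{k\le n}\Lambda_{k,n}$ be the Shiryaev–Roberts statistic, with $R_0=0$. A change of measure gives

$$
\mathsf E^G[1/R_\tau]=\frac1\Gamma\,\mathsf E_\infty\Big[\sum_{k\le\tau}\Lambda_{k,\tau}/R_\tau\Big]=\frac1\Gamma .
$$

By Jensen's inequality, $\mathsf E^G[\log R_\tau]\ge A-\log2$. Next,

$$
R_\tau/\Lambda_{\nu,\tau}=R_{\nu-1}+\sum_{k=\nu}^\tau\Lambda_{\nu,k-1}^{-1}.
$$

The square root of the last sum has mean at most $\sum_{j\ge0}\rho^j=1/(1-\rho)$.

For the first term, put $x=\mathsf E_\infty\sum_{n<\tau}\sqrt{R_n}$. Since $\mathsf E_\infty[\sqrt{R_{n+1}}\mid\mathcal F_n]\le\rho(1+\sqrt{R_n})$, we have $x\le\rho(\Gamma+x)$. Thus $\mathsf E^G\sqrt{R_{\nu-1}}=x/\Gamma\le1/(1-\rho)$.

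Jensen's inequality now gives $\mathsf E^G\log(R_\tau/\Lambda_{\nu,\tau})\le2\log(2/(1-\rho))$. By (5), $\sum_iI(g_i)\mathsf E^G[T_i]\ge A-C$, which yields (6).

For (7) we use the argument of [17]. Let $n=\lfloor(A-A^{3/4})/I^*(G)\rfloor$. Since $\mathsf Q^\infty(T\le n)\le n/\Gamma$,

$$
\mathsf Q^G\big(T\le n,\ \log\Lambda_{\nu,\tau}\le A-\tfrac12A^{3/4}\big)\le2ne^{-A^{3/4}/2}.
$$

On the rest of $\{T\le n\}$, the martingale part of the log-likelihood ratio exceeds $A^{3/4}/2$ within $n$ steps. By Kolmogorov's inequality, this has probability at most $CnA^{-3/2}$. Both bounds tend to zero. ∎

We also use a standard consequence of the data-processing inequality. For any event $F$ with $\mathsf Q(F)>0$,

$$
\mathsf Q'(F)\ge\exp\Big(-\frac{D(\mathsf Q\|\mathsf Q')+\mathrm{Ent}(\mathsf Q(F))}{\mathsf Q(F)}\Big), \tag{8}
$$

where $\mathrm{Ent}$ is the binary entropy.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. Let $\Psi=\Psi_\gamma$ satisfy $\mathsf{ARLFA}(\Psi)\ge\gamma$ and $\mathsf{Exc}(\Psi)\le r$.*

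1. *If Assumption 4 holds, $V>0$, $r\to\infty$ and $r=o(\sqrt A)$, then*
$$
\mathsf{Reg}(\Psi)\ge(1-o(1))\frac{VA}{2e\bar I^3r}.
$$

2. *Let $r\ge0$ be fixed. If $g_i=\bar g_i$ for all safe $i$ and $I^*(G)>\bar I$, then*
$$
\liminf_{\gamma\to\infty}\frac{\mathsf{WADD}_G(\Psi)}{A/I^*(G)}\ge1+\frac{I^*(G)-\bar I}{2\bar I}\,e^{-C(r+1)}.
$$

*Proof.* 1) Let $J$ be the set of risky experiments with $v_i>0$. For each $i\in J$, fix a density $g$ as in Assumption 4. Denote its variance by $\tilde v_i>0$ and its tilts by $g_{i,x}$. Put $\tilde V=\sum_{i\in J}\tilde v_i$.

With $\psi(x)=\log\mathsf E_g[e^{x\ell_g}]$, we have $\psi'(0)=\bar I$ and $\psi''(0)=\tilde v_i$. Therefore

$$
I(g_{i,x})=(1+x)\psi'(x)-\psi(x)=\bar I+x\tilde v_i+O(x^2),
$$

$$
D(g_{i,-x}\|g_{i,x})=\psi(x)-\psi(-x)-2x\psi'(-x)=2x^2\tilde v_i+O(|x|^3).
$$

Set $\varepsilon=\tilde V/(2\bar Ir)$ and $x_i=\varepsilon/\tilde v_i$. Let $G^0$ use $g_{i,-x_i}$ for $i\in J$ and the LFLs elsewhere. Then $I^*(G^0)=\bar I$, and (6) gives

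$$
\sum_{i\in J}\mathsf E^{G^0}[T_i]\le(1+o(1))\frac{\bar Ir}\varepsilon=(1+o(1))\frac{\tilde V}{2\varepsilon^2}.
$$

Hence some $i\in J$ has $\mathsf E^{G^0}[T_i]\le(1+o(1))\tilde v_i/(2\varepsilon^2)$. Obtain $G^1$ from $G^0$ by using $g_{i,x_i}$ for this experiment. By (5),

$$
D(\mathsf Q^{G^0}\|\mathsf Q^{G^1})\le1+o(1).
$$

Also, $\mathsf E^{G^0}[T_i]=O(r^2)=o(A)$. By (7) and Markov's inequality, there is $\zeta_\gamma\to0$ such that the event

$$
F=\{T-T_i\ge(1-\zeta_\gamma)A/\bar I\}
$$

has $\mathsf Q^{G^0}(F)\to1$. By (8), $\mathsf Q^{G^1}(F)\ge e^{-1}-o(1)$.

In $G^1$, experiment $i$ has information $\bar I+\varepsilon(1+o(1))$, and all other experiments have information at most $\bar I$. Applying (6) to $G^1$ gives

$$
(\bar I+o(1))\,\mathsf{Reg}(\Psi)+C\ge(1-o(1))\frac{\varepsilon A}{e\bar I}.
$$

Since $\varepsilon A\to\infty$, this is the claim with $\tilde V$ in place of $V$. Finally, $\tilde V$ can be taken arbitrarily close to $V$.

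2) Let $\bar G=(\bar g_1,\dots,\bar g_m)$. By (6), $\sum_{i\text{ risky}}\mathsf E^{\bar G}[T_i]\le C(r+1)$. Thus (5) gives $D(\mathsf Q^{\bar G}\|\mathsf Q^G)\le C(r+1)$.

By (7) and Markov's inequality, the event $F=\{\sum_{i\text{ safe}}T_i\ge A/(2\bar I)\}$ has $\mathsf Q^{\bar G}(F)\to1$. By (8), $\mathsf Q^G(F)\ge e^{-C(r+1)}$ for large $\gamma$. Applying (6) to $G$ proves the claim. ∎

### B. False Alarm and Cost Constraints

For the rest of the section, Assumptions 1–3 are in force. We continue the recursions of a test up to $\bar t=\lceil A'/c\rceil$, even if the test has ended. Define

$$
\sigma=\min\{t:D_t\ge A'\},\qquad\kappa=\min\{t\le\bar t:W_t\le-1\},
$$

with $\min\varnothing=\infty$. Since $D_t\ge ct$, we have $\sigma\le\bar t$. The test ends at $\sigma\wedge\kappa$, and it raises the alarm exactly when $\sigma<\kappa$.

**Theorem 2.** *The policy $\Psi_b$ is feasible.*

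*Proof.* Under $\mathsf P_\infty$, both $e^{y_t}$ and $e^{\bar\ell_{i_t}(X_t)}$ have conditional mean one. Markov's inequality gives $\mathsf P_\infty(W_s>-1)\le e^{1-2cs}$.

We have $D_t=\max_{0\le s\le t}\{cs+y_{s+1}+\dots+y_t\}$. An alarm therefore requires some $s$ with $W_s>-1$ after which the scores accumulate to at least $A'-cs$. By Ville's inequality, a test raises the alarm with probability at most

$$
\sum_{s\ge0}e^{1-2cs}e^{cs-A'}=1/\gamma .
$$

The tests are independent and identically distributed, so $\mathsf{ARLFA}\ge\gamma$.

The mean length of a test is at most $\sum_{s\ge0}e^{1-2cs}\le N_0\min_i\beta_i$. The renewal reward theorem gives $\mathsf{POR}_i\le\beta_i$. ∎

### C. Worst-Case Delay

Let $K$ be the number of boundaries below $\bar t$. Put $\lambda=\max_i\log(2|\mathcal H_i|)$ and $\varepsilon_0=b^{2\alpha-1}$. The boundaries grow geometrically, so $K\le C\log b$ and $\sum_{k<K}\sqrt{L_k}\le C\sqrt A$. Also $\lambda\le Cb^{1-2\alpha}$, because $p(1+\alpha)\le1-2\alpha$. Using $\alpha<1/5$ and $b^2\le A$, we obtain

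$$
\lambda=o(h),\quad Kh=o(b),\quad H+\varepsilon_0\bar t=o(t_*),\quad t_0+\delta\bar t+\varepsilon_0t_*=o(A/b). \tag{9}
$$

We take $\gamma$ large enough for the comparisons that follow from these relations.

Within a block, the predictive ratios $P_t$ of one experiment multiply to its mixture likelihood ratio. So if $x_1,\dots,x_n$ are its observations in that block,

$$
Z_i(n)\ge\sum_{l\le n}\ell_{g'}(x_l)-2\delta n-\lambda\quad(g'\in\mathcal H_i),
\qquad
Z_i(n)\ge\sum_{l\le n}\bar\ell_i(x_l)-\log2\quad(i\text{ safe}). \tag{10}
$$

A *state* is an arbitrary history of $u\ge0$ observations of a test that has not yet ended. Below, $\mathsf P$ and $\mathsf E$ are conditional on a state, with all later observations drawn from $G$. All estimates are uniform over states and environments.

**Lemma 2.** *There is $\rho_1<1$ such that $\mathsf P(\kappa=u+n)\le\rho_1^n$ from every state. Moreover, suppose $d,d'\ge0$ and*

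$$
\mathsf E[\sigma\wedge\kappa-u]\le d\,\mathsf P(\sigma<\kappa)+d'
$$

*from every state. Then $\mathsf{WADD}_G(\Psi_b)\le d+C(1+d')$.*

*Proof.* The increments of $W$ have conditional mean at least $2c$. By (3), there are $\theta>0$ and $\rho_1<1$ such that $e^{-\theta(W_t-W_{t-1})}$ has conditional mean at most $\rho_1$. The event $\kappa=u+n$ implies $W_{u+n}<W_u$, which proves the first claim.

By Ville's inequality, a test that starts after the change raises the alarm with probability at least $1-e^{-\theta}$. So the expected number of tests run at least partly after the change is bounded. Exactly one of them raises the alarm, and each is preceded by $N_0$ idle steps. Summing the hypothesis over these tests proves the second claim. ∎

Fix a state. Put $s=u$ if $u\le t_0$, and otherwise let $s$ be the first boundary that is at least $u$. Define

$$
Y_t=\sum_{n=s+1}^ty_n,\qquad \xi_n=\big(\bar\ell_{i_n}(X_n)-\bar I\big)\mathbf 1\{i_n\text{ is safe}\}.
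$$

Empty sums are zero. By Assumption 1, each $\xi_n$ with $n>u$ has nonnegative conditional mean.

**Lemma 3.** *For $u\le t\le\bar t$ and $0\le I\le I_{\max}$, on every sample path,*

$$
D_t\ge I(t-u)+\tfrac34cu+Y_t-I(t-s)^+, \tag{11}
$$

$$
Y_t\ge\bar I(t-s)^++\sum_{n=s+1}^t\xi_n-b-CKh-mH\mathbf 1\{u>t_*\}, \tag{12}
$$

$$
D_t\ge\bar I(t-u)+\tfrac12cu+\sum_{n=s+1}^t\xi_n-b-CKh. \tag{13}
$$

*Proof.* The floor gives $D_t\ge cu+Y_t$. The spacing of the boundaries gives $s-u\le\eta u$, so $I(s-u)\le cu/4$. This proves (11).

For (12), let $t>s$. By (10), the sum of $y_n-\bar I$ over uses of safe experiments in $(s,t]$ is at least $\sum\xi_n-mK\log2$.

Now let $i$ be risky. It is used only when $B_i\ge0$, and one use changes $B_i$ by at least $\log\delta-\bar I\ge-h$. Hence $B_i\ge-h$ at all times. A reset raises $B_i$ by at most $2h$, except that the reset at $t_*$ raises it by at most $b_i+h$. The balance entering step $s+1$ is at most $h$, $b_i$ or $H$, according as $s<t_*$, $s=t_*$ or $s>t_*$.

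The sum of $y_n-\bar I$ over uses of $i$ in $(s,t]$ is the change in $B_i$ minus the effect of the resets. It is therefore at least $-b_i-CKh-H\mathbf 1\{s>t_*\}$. Since $s>t_*$ is equivalent to $u>t_*$, summing over $i$ proves (12).

Finally, (9) gives $mH\le ct_*/4$. So (13) follows from (11) and (12). ∎

**Theorem 3.** *As $\gamma\to\infty$, $\ \mathsf{Exc}(\Psi_b)\le(1+o(1))\,b/\bar I$.*

*Proof.* Put $U_t=\bar I(t-u)+\sum_{n=s+1}^t\xi_n$ and $\bar A=A'+b+CKh$, with $C$ as in (13). Then $U_u=0$, and $U_t<\bar A$ for $u\le t<\sigma$. The increments $\Delta$ of $U$ have conditional mean at least $\bar I$, and $e^{a|\Delta|}$ has bounded conditional mean.

We first bound the overshoot. Put $\chi=e^{a\bar I/2}-1$. Choose a constant $z>0$ such that $e^{a\Delta/2}\mathbf 1\{\Delta>z\}$ always has conditional mean at most $\chi/2$. Define the finite quantities

$$
\Phi=\mathsf E\big[e^{a(U_\sigma-\bar A)/2}\big],\qquad\Sigma=\mathsf E\sum_{t=u}^{\sigma-1}e^{a(U_t-\bar A)/2}.
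$$

Telescoping and the conditional Jensen inequality give $\chi\Sigma\le\Phi$. Splitting according to whether the last increment exceeds $z$ gives $\Phi\le e^{az/2}+\chi\Sigma/2$. Thus $\Phi\le2e^{az/2}$, and $\mathsf E(U_\sigma-\bar A)^+\le C$.

By Lemma 2 and the Cauchy–Schwarz inequality, $\mathsf E[|U_\kappa|;\kappa<\infty]\le\sum_nCn\rho_1^{n/2}\le C$. Optional stopping now yields

$$
\bar I\,\mathsf E[\sigma\wedge\kappa-u]\le\mathsf E[U_{\sigma\wedge\kappa}]\le\bar A\,\mathsf P(\sigma<\kappa)+C .
$$

Lemma 2 gives $\mathsf{WADD}_G\le\bar A/\bar I+C$, and $\bar A=A+b+o(b)$. ∎

### D. Regret

Fix $G$ and write $I^*=I^*(G)$ and $\varepsilon=I^*-\bar I$. Choose $j$ with $I(g_j)=I^*$, and choose $g'\in\mathcal H_j$ with $D(g_j\|g')\le\delta$. Then $\mathsf E_{g_j}[\ell_{g'}]\ge I^*-\delta$.

**Lemma 4.** *For each block $k$ with $t_k\ge s$, there is a random variable $\Xi_k\ge0$ with $\mathsf E[\Xi_k]\le C(\sqrt{L_k}+h)$ and the following property. If $j$ is available at each of the first $n$ steps of the block, then their scores sum to at least $(I^*-3\delta)n-\Xi_k$.*

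*Proof.* Write $L=L_k$ and $\mu=I^*-3\delta$. Realize the observations of $j$ in the block as the initial terms of an i.i.d. sequence. Let $S_l$ be the centered partial sums of $\ell_{g'}$ along this sequence, and put

$$
\omega=\max_{l\le L}\,(-S_l-\sqrt L)^+/l .
$$

By (10) and $\lambda\le h$, the index of $j$ is always at least $\mu-\omega$.

Since $(x-\sqrt L)^+\le x^4L^{-3/2}$ and $\mathsf E[S_l^4]\le Cl^2$, Doob's inequality gives

$$
\mathsf E[\omega]\le L^{-3/2}\sum_{q\ge0:\,2^q\le L}2^{-q}\,\mathsf E\Big[\max_{l<2^{q+1}}S_l^4\Big]\le CL^{-1/2}.
$$

Suppose experiment $i$ is used $n_i\ge1$ times in the first $n$ steps. At its last use, its index was at least that of $j$. Hence

$$
Z_i(n_i-1)\ge(\mu-\omega)(n_i-1)-\sqrt L-h,
$$

which also holds trivially if $n_i=1$.

Let $y^-_{\max}$ be the largest negative part of a score in the block. Adding the last score of each experiment and summing over $i$ proves the property with

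$$
\Xi_k=L\omega+m\big(I_{\max}+\sqrt L+h+y^-_{\max}\big).
$$

By Jensen's inequality, $y_t^-\le\sum_g\hat\pi(g)|\ell_g(X_t)|$. So $y_t^-$ has bounded second moment, and $\mathsf E[y^-_{\max}]\le C\sqrt L$. ∎

**Theorem 4.** *As $\gamma\to\infty$,*

$$
\mathsf{Reg}(\Psi_b)\le\Big(\frac w{2e\bar I^2}+o(1)\Big)\frac Ab+C\sqrt A .
$$

*Proof.* Let $M_t$ be the martingale part of $\sum_{n=s+1}^t\xi_n$, so that this sum is at least $M_t$. We collect the error terms in

$$
\Xi=\sum_{k:\,s\le t_k<\bar t}\Xi_k+\max_{t\le\bar t}|M_t|+b+CKh+3\delta\bar t+I_{\max}t_0+\varepsilon_0t_* .
$$

By Lemma 4, Doob's inequality and (9), $\mathsf E[\Xi]\le C\sqrt A+o(A/b)$.

In each of three cases, we define an exceptional event $\mathcal E$ outside which

$$
D_t\ge I^*(t-u)-\Xi\qquad\text{for }u\le t\le\bar t. \tag{14}
$$

Taking $t=\sigma-1$ then shows that, outside $\mathcal E$,

$$
\sigma-u\le1+A'/I^*+\Xi/\bar I. \tag{15}
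$$

When $j$ is risky, we use the variables $\zeta=\ell_{g'}(X)-\bar I-2\delta$, one for each use of $j$. Their mean is at least $\varepsilon-3\delta$. By (10), the change in $B_j$ over an initial part of a block is at least the corresponding sum of the $\zeta$'s minus $\lambda$.

*Case 1: $j$ is safe, or $\varepsilon\ge\varepsilon_0$.* Let $\mathcal E$ be the event that $j$ is unavailable at some step of a block with $t_k\ge s$. Outside $\mathcal E$, Lemma 4 covers these blocks. Any steps in $(s,t_0]$ have $y_n=\bar I+\xi_n$. Hence $Y_t\ge I^*(t-s)^+-\Xi$, and (11) gives (14).

If $j$ is safe, $\mathcal E$ is empty. Otherwise, every block starts with $B_j\ge h$, and $\mathsf E[\zeta]\ge\varepsilon_0/2$. By (3), $\mathsf E[e^{-c_1\varepsilon_0\zeta}]\le1$ for a small constant $c_1>0$. Ville's inequality gives

$$
\mathsf P(\mathcal E)\le Ke^{-c_1\varepsilon_0(h-\lambda)}\le Ke^{-c_1b^\alpha/2}\le b^{-2}.
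$$

So $\mathcal E$ contributes at most $\bar tb^{-2}=o(A/b)$ to the expected duration.

*Case 2: $j$ is risky, $\varepsilon<\varepsilon_0$, and $u\ge t_*/2$.* By (9), $\varepsilon(t-u)\le\varepsilon_0\bar t\le cu/2$. Thus (13) gives (14), with $\mathcal E$ empty.

*Case 3: $j$ is risky, $\varepsilon<\varepsilon_0$, and $u<t_*/2$.* Here $s\le t_*$. Let $\mathcal E$ be the event that $j$ is unavailable at some step after $t_*$. Outside $\mathcal E$, apply (12) up to time $t\wedge t_*$ and Lemma 4 afterward. This gives $Y_t\ge I^*(t-s)^+-\Xi$, and hence (14).

On $\mathcal E$, (13) still gives $\sigma-u\le1+(A'+\Xi)/\bar I$. This exceeds the right side of (15) by at most $A'\varepsilon/\bar I^2$.

We claim that, given the history of the test up to $t_*$,

$$
\varepsilon\,\mathsf P(\mathcal E\mid\mathcal F_{t_*})\le\frac w{2eb}+b^{-2}. \tag{16}
$$

This is trivial if $\varepsilon\le w/(2eb)$. So assume the opposite, in which case $\delta=o(\varepsilon)$.

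First we bound the variance of $\zeta$. The difference $Z=\ell_{g_j}-\ell_{g'}$ satisfies

$$
\mathsf E_{g_j}[e^{-Z}-1+Z]=D(g_j\|g')\le\delta .
$$

Thus $Z\to0$ in probability. Its fourth moment is bounded, so $Z\to0$ in $L^2$, uniformly in $g_j$. Since $0<\varepsilon<\varepsilon_0\to0$, definition (2) gives $\operatorname{Var}(\zeta)\le v_j+o(1)$.

Fix $w'\in(v_j,w_j)$ and put $\theta=2\varepsilon/w'$. By (3),

$$
\log\mathsf E[e^{-\theta\zeta}]\le\theta\varepsilon\big(-1+v_j/w'+o(1)\big)\le0 .
$$

Suppose $B_j$ becomes negative after $t_*$. Consider the last preceding boundary at which it was either set to $b_j$ at $t_*$ or lowered to $H$. All later resets can only raise it. So one of two things happens:

- the sum of the $\zeta$'s from $t_*$ falls below $-(b_j-K\lambda)$; or
- the sum from one of at most $K$ later boundaries falls below $-(H-K\lambda)$.

Ville's inequality, which here is Lundberg's ruin bound, gives

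$$
\mathsf P(\mathcal E\mid\mathcal F_{t_*})\le e^{-\theta(b_j-K\lambda)}+Ke^{-\theta(H-K\lambda)}\le e^{-2\varepsilon b/w}+b^{-2}.
$$

The last step uses $(b_j-K\lambda)/w'\ge b_j/w_j=b/w$, and the fact that $\theta H$ is at least a constant times $b^{1/4}$. Since $\varepsilon\le1$ and $\varepsilon e^{-2\varepsilon b/w}\le w/(2eb)$, this proves (16).

The event $\{\kappa>\sigma\wedge t_*\}$ belongs to $\mathcal F_{t_*}$. It contains $\{\sigma<\kappa\}$, and the difference is contained in $\{t_*<\kappa<\infty\}$. As $u<t_*/2$, Lemma 2 and (16) give

$$
\varepsilon\,\mathsf P(\mathcal E,\sigma<\kappa)\le\Big(\frac w{2eb}+b^{-2}\Big)\Big(\mathsf P(\sigma<\kappa)+C\rho_1^{t_*/2}\Big).
$$

Here $A'\rho_1^{t_*/2}\to0$, because $t_*\ge A^{3/4}$.

*Combining the cases.* Lemma 2 gives $\mathsf E[\kappa-u;\kappa<\infty]\le C$. Therefore, from every state,

$$
\mathsf E[\sigma\wedge\kappa-u]\le\Big[\frac{A'}{I^*}+\frac{A'}{\bar I^2}\Big(\frac w{2eb}+b^{-2}\Big)\Big]\mathsf P(\sigma<\kappa)+C\sqrt A+o(A/b).
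$$

The second part of Lemma 2 and $A'=A+O(1)$ complete the proof. ∎

### E. The Optimal Trade-Off

**Theorem 5.** *Suppose Assumptions 1–4 hold and $V>0$. Fix the constraints $\beta_i>0$, and let $\gamma\to\infty$.*

1. *If $r\to\infty$ and $r=o(\sqrt{\log\gamma})$, then*
$$
\mathsf{Reg}^*_\gamma(r)=(1+o(1))\,\frac V{2e\,\bar I^3}\cdot\frac{\log\gamma}r .
$$

2. *If $r\ge c_0\sqrt{\log\gamma}$ for some $c_0>0$, with $r=\infty$ allowed, then $\mathsf{Reg}^*_\gamma(r)=\Theta(\sqrt{\log\gamma})$.*

3. *If $r\to\infty$ at any rate, there are feasible policies that have excess at most $r$ for large $\gamma$ and satisfy*
$$
\sup_G\frac{\mathsf{WADD}_G}{\log\gamma/I^*(G)}\to1 .
$$
*If $r$ is bounded, there is a fixed $G$ at which this ratio has lower limit greater than $1$ for every family of feasible policies with excess at most $r$.*

*Proof.* 1) The lower bound is Theorem 1(1). For the upper bound, fix $\epsilon\in(0,1)$, and take $w_i=v_i+\epsilon$ and $b=(1-\epsilon)\bar Ir$. By Theorems 2 and 3, $\Psi_b$ is feasible and has excess at most $r$ for large $\gamma$. Since $\sqrt A=o(A/r)$, Theorem 4 gives

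$$
\limsup_{\gamma\to\infty}\frac{r\,\mathsf{Reg}^*_\gamma(r)}A\le\frac{V+m\epsilon}{2e\bar I^3(1-\epsilon)}.
$$

Now let $\epsilon\downarrow0$.

2) Take $b=\min\{\bar Ir/2,\sqrt A\}$. Theorems 2–4 give the upper bound.

Suppose some feasible policies had regret $o(\sqrt A)$ along a sequence of values of $\gamma$. Since $\mathsf{Exc}\le\mathsf{Reg}$, Theorem 1(1) would apply with $r'=\max\{\mathsf{Reg},A^{1/4}\}=o(\sqrt A)$. It would force $\mathsf{Reg}/\sqrt A\to\infty$, a contradiction.

3) If $r\to\infty$, the same choice of $b$ gives regret $o(A)$, so the ratio is at most $1+o(1)$ uniformly. By (6), it is also at least $1-o(1)$.

Since $V>0$, some risky experiment has a law with information above $\bar I$. Let $G$ use this law and the LFLs elsewhere. Theorem 1(2) then proves the claim for bounded $r$. ∎

*Remark 1.* The lower bounds use the delay only through (4). That inequality also holds for Pollak's criterion $\sup_k\mathsf E_k^G[\tau-k+1\mid\tau\ge k]$ [18], which never exceeds $\mathsf{WADD}_G$. Hence Theorem 5 holds unchanged under Pollak's criterion.

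## V. Conclusion

We determined how much robustness a change detector must give up in order to adapt to the truly best experiment. Under Assumptions 1–4 with $V>0$, and for $1\ll r\ll\sqrt{\log\gamma}$, the optimal product of excess and regret is asymptotic to $V\log\gamma/(2e\bar I^3)$. The constant does not depend on the fixed cost constraints. It is approached by dividing the exploration budget among the lower-ranked experiments in proportion to their variances at the information level $\bar I$.

In this setting, the bounded excess of $m$E-RCUSUM cannot be combined with first-order optimality in every environment, while any diverging excess can. The results are asymptotic, and the algorithm has not been tuned for moderate $\gamma$. We have not determined the exact trade-off for bounded $r$, for $V=0$, or for families whose entropy exponent is at least one.

## References

[1] E. S. Page, "Continuous inspection schemes," *Biometrika*, vol. 41, 1954.

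[2] G. Lorden, "Procedures for reacting to a change in distribution," *Ann. Math. Statist.*, vol. 42, 1971.

[3] G. V. Moustakides, "Optimal stopping times for detecting changes in distributions," *Ann. Statist.*, vol. 14, 1986.

[4] D. Assaf and Y. Ritov, "Dynamic sampling procedures for detecting a change in the drift of Brownian motion: A non-Bayesian model," *Ann. Statist.*, vol. 17, 1989.

[5] T. Banerjee and V. V. Veeravalli, "Data-efficient quickest change detection in minimax settings," arXiv:1211.3729.

[6] P. V. N. Lubenia and T. Banerjee, "Quickest change detection with cost-constrained experiment design," arXiv:2509.14186.

[7] J. Unnikrishnan, V. V. Veeravalli, and S. P. Meyn, "Minimax robust quickest change detection," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[8] T. L. Molloy and J. J. Ford, "Misspecified and asymptotically minimax robust quickest change detection," *IEEE Trans. Signal Process.*, vol. 65, 2017.

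[9] P. V. N. Lubenia and T. Banerjee, "Robust quickest change detection with cost-efficient experiment design and unknown post-change model," arXiv:2610.16055.

[10] V. V. Veeravalli, G. Fellouris, and G. V. Moustakides, "Quickest change detection with controlled sensing," arXiv:2310.17223.

[11] Y.-H. Huang, A. Gerogiannis, S. Bose, and V. V. Veeravalli, "Learning where to look: UCB-driven controlled sensing for quickest change detection," arXiv:2603.28563.

[12] T. Lattimore, "The Pareto regret frontier for bandits," arXiv:1511.00048.

[13] Y. Wu, R. Shariff, T. Lattimore, and C. Szepesvári, "Conservative bandits," arXiv:1602.04282.

[14] C. Riou, J. Honda, and M. Sugiyama, "The survival bandit problem," arXiv:2206.03019.

[15] T. Banerjee and V. V. Veeravalli, "Data-efficient minimax quickest change detection with composite post-change distribution," arXiv:1410.3450.

[16] A. N. Kolmogorov and V. M. Tikhomirov, "ε-entropy and ε-capacity of sets in function spaces," *Uspekhi Mat. Nauk*, vol. 14, 1959.

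[17] T. L. Lai, "Information bounds and quick detection of parameter changes in stochastic systems," *IEEE Trans. Inf. Theory*, vol. 44, 1998.

[18] M. Pollak, "Optimal detection of a change in distribution," *Ann. Statist.*, vol. 13, 1985.
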